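# How Few Menus Identify an Agent? Approximation and Hardness for Finite Type Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal repeatedly offers a menu of strategies to a myopic agent whose type is one of $K$ known candidates, and observes his selection and his action. Han, Albert and Xu (2024) showed that one round identifies the type if no two types have parallel utility gradients for any action. We determine how far this can be extended when gradients may be parallel.

Let $\mathrm{OPT}$ be the fewest rounds that suffice for the given type set, with ties broken arbitrarily. For affine utilities on a polytope, we give a polynomial-time learner that uses at most $\lceil\max\{\mathrm{OPT},3\}\ln K\rceil$ rounds. It requires that no type has duplicate actions and that each action's utility is constant for all types or for none. Unless P = NP, the factor $\ln K$ is optimal, including its leading constant.

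Single-round learnability is itself intractable. In Stackelberg games with three leader actions, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}>r$ for every constant $r$. Under the Exponential Time Hypothesis, polynomial-time learners need $\Omega(\log K/\log\log K)$ rounds on some instances with $\mathrm{OPT}=1$. Finally, for menus of constant size, approximating the optimal number of rounds within $K^{1-\varepsilon}$ is NP-hard.

## 1 Introduction

A party who sets the terms of an interaction often knows much about her counterpart, but not everything. An employer may know what each level of effort produces without knowing what it costs the worker. A defender knows that guarding a target makes it less attractive, but not by how much. In such *principal-agent problems*, the principal (she) can learn the private type of the agent (he) from his reactions to her offers.

Han, Albert and Xu (2024) showed that *menus* can make this learning very fast. An agent who chooses from a small ball of strategies reveals the direction of his utility gradient. If this direction differs across types for every action, which we call the *non-parallel condition*, then one round reveals the type.

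The condition is generic, but it fails in both examples above. Suppose a worker earns $\langle \boldsymbol p_j,\boldsymbol x\rangle-c_j$ from action $j$ under contract $\boldsymbol x$, and only his costs are private. Then all workers who take action $j$ rank contracts identically. To tell them apart, a menu must steer them toward different actions. Depending on the type set, this can take a single round or nearly one round per type. Can the principal efficiently match the fewest rounds that her type set allows?

Write $\mathrm{OPT}$ for this number and $K$ for the number of types. We prove the following for deterministic polynomial-time learners.

1. **One round is hard to recognize (Theorem 1).** With three leader actions, deciding whether $\mathrm{OPT}=1$ is NP-hard even if each type violates the non-parallel condition with just one other type, on one action. Distinguishing one round from any constant number is also NP-hard. Under the Exponential Time Hypothesis (ETH), a learner can be forced to spend $\Omega(\log K/\log\log K)$ rounds where one would do.
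2. **A logarithmic loss is achievable and optimal (Theorems 2 and 3).** Under a mild regularity condition (Assumption 1), a learner can finish in $\lceil\max\{\mathrm{OPT},3\}\ln K\rceil$ rounds, in any dimension. Unless P = NP, $\ln K$ cannot be replaced by $(1-\varepsilon)\ln K$.
3. **Large menus are essential to this guarantee (Theorem 4).** With menus of constant size and many leader actions, no learner comes within a factor $K^{1-\varepsilon}$ of the best policy for that menu size, unless P = NP.

Thus menus have a computational advantage as well as an informational one. Enlarging the set of available experiments makes it possible to find a nearly optimal one.

### 1.1 Related Work

Our model is the finite-type model of Han, Albert and Xu (2024), which is the closest work. They also treat one-dimensional strategy spaces, which we revisit in Section 4.2, and they ask about menus of bounded size. Our Lemma 1 builds on their ball menu.

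Learning from single strategies was studied by Letchford, Conitzer and Munagala (2009), Peng et al. (2019) and Bacchiocchi et al. (2024). Their bounds are worst-case over games of a given size. Later work on learning with menus concerns regret (Wu, Zhong and Yang 2025; Zuo 2026; Dai, Lin and Slivkins 2026). Healy and Leo (2026) and Kumar (2026) study minimal non-adaptive collections of menus over finitely many alternatives. We know of no earlier efficient guarantee relative to $\mathrm{OPT}$ in the present model.

Our problem is an instance of optimal decision tree design. For explicitly listed tests, greedy selection loses a logarithmic factor (Hegedüs 1995; Arkin et al. 1998), and a logarithmic loss is necessary (Laber and Nogueira 2004). We reuse that analysis. The difficulty here is the greedy step itself, since the tests are all compact subsets of a polytope. Our main technical contributions are an implementation of this step and the nested construction behind Theorem 1. Theorems 3 and 4 are short reductions of a familiar kind. In particular, Gan et al. (2019) use a related graph reduction for deceptive followers.

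## 2 Preliminaries

The principal's strategy space is a full-dimensional polytope $\mathcal X\subset\mathbb R^m$, given by rational inequalities. The agent has actions $[n]$ and a fixed type $\theta$ from a known set $\Theta$ of size $K\ge2$. His utility is
$$V^\theta(\boldsymbol x,j)=\langle\boldsymbol v_j^\theta,\boldsymbol x\rangle+c_j^\theta,$$
with rational coefficients written in binary.

**Assumption 1.** For each type $\theta$, the $n$ functions $V^\theta(\cdot,j)$ are distinct. For each action $j$, the gradient $\boldsymbol v_j^\theta$ is zero for all types (an outside option) or for none.

This assumption is in force throughout, and all our hard instances satisfy it. It places no restriction on parallel gradients.

In each round the principal posts a nonempty compact *menu* $M\subseteq\mathcal X$. She observes a *response* $(\boldsymbol x,j)$, which is an arbitrary maximizer of $V^\theta$ over $M\times[n]$. She has *learned* the type when only one type is consistent with all responses.

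Let $\mathrm{OPT}$ be the least worst-case number of rounds in which a deterministic adaptive policy learns the type, or $\infty$ if none does. Define $\mathrm{OPT}_\kappa$ likewise for menus with at most $\kappa$ points. An *efficient learner* is a deterministic algorithm that lists each menu in time polynomial in the size of $(\mathcal X,\Theta)$.

**Stackelberg Games.** A game with $m+1$ leader actions is the case in which $\mathcal X$ is a simplex. The follower's payoffs are the values of $V^\theta$ at its vertices.

**Contracts and Security Games.** With bounded payments, $\mathcal X$ is a cube and gradients are outcome distributions. In a security game, $\mathcal X$ is the polytope of coverage vectors, and the gradient for target $j$ is a negative multiple of the $j$th unit vector.

**What a Menu Reveals.** The *score* of action $j$ for type $\theta$ is $W_j^\theta(M)=\max_{\boldsymbol x\in M}V^\theta(\boldsymbol x,j)$. An action is *essential* for $\theta$ if it is his unique best response somewhere in $\mathcal X$. Points without ties are dense, so the highest score is always attained by an essential action.

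The *direction* of a vector $\boldsymbol v\neq\boldsymbol 0$ is $\boldsymbol v/\|\boldsymbol v\|_\infty$, and that of $\boldsymbol 0$ is $\boldsymbol 0$. Type $\theta$ *holds the feature* $a=(j,\boldsymbol u_a)$ if $j$ is essential for him and $\boldsymbol v_j^\theta$ has direction $\boldsymbol u_a$. There are at most $nK$ features. A holder's score for $a$, meaning his score for $j$, is a strictly increasing affine function of
$$h_M(a)=\max_{\boldsymbol x\in M}\langle\boldsymbol u_a,\boldsymbol x\rangle .$$

**Definition 1.** The *class* $\Gamma_M(a)$ consists of the holders of $a$ for whom $a$ has the highest score, possibly tied. The *load* of $M$ on $S\subseteq\Theta$ is $\max_a|\Gamma_M(a)\cap S|$.

**Lemma 1.** *Let $M$ be a menu.*

*(a) For every feature $a$, some response to $M$ is consistent with all types in $\Gamma_M(a)$.*

*(b) There is a menu $M'$ with at most $K$ points such that the types consistent with any one response to $M'$ lie in a single class $\Gamma_M(a)$. If $M$ is finite and rational, $M'$ can be computed in polynomial time.*

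The proof is in Appendix A. It also constructs, in polynomial time, an interior point $\hat{\boldsymbol x}$ at which no type is indifferent between any two actions.

## 3 Can the Principal Tell That One Round Suffices?

By Lemma 1, $\mathrm{OPT}=1$ exactly when some menu has load one on $\Theta$. We show that, unless P = NP, no efficiently checkable condition characterizes this case. Recall that ETH (Impagliazzo and Paturi 2001) rules out solving 3-SAT on $N$ variables in time $2^{o(N)}$.

**Theorem 1.** *Consider Stackelberg games with three leader actions.*

*(a) For every fixed $r\ge1$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}>r$, with $n=(3^{r+1}-1)/2$ follower actions. For $r=1$ this holds even if the types form disjoint pairs and the non-parallel condition fails only within pairs, on one action.*

*(b) Under ETH, with $n$ unrestricted, no efficient learner finishes within $\ln K/(6\ln\ln K)$ rounds on all instances with $\mathrm{OPT}=1$ and sufficiently large $K$.*

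A reduction faces an obstacle. If $h_M(a)\ge h_{M'}(a)$, then $\Gamma_{M\cup M'}(a)\subseteq\Gamma_M(a)$. Hence menus of load one are closed under union, and we cannot directly force a choice between two of them. We therefore start from constraints that are closed under maxima, a class studied by Bodirsky and Mamino (2018).

### 3.1 An Auxiliary System

We store a signal $y$ as a pair $w\pm\delta y$, in the spirit of monotone circuits for slice functions (Berkowitz 1982). We extract bits by repeated folding, as in sawtooth constructions (Telgarsky 2016).

Let $\psi$ be a 3-CNF formula on $N\ge2$ variables, without repeated clauses. Put $A=2N+3$, $R=2^{N+1}A$ and $d_i=2^{N-i}A$. Introduce a real variable $w$, and real variables $p_i,\bar p_i$ for the two literals of the $i$th Boolean variable. For $0<\delta<1$, the system $\Sigma_\delta$ consists of
$$p_1\le(1+\delta)w+\delta,\qquad \bar p_1\le(1-\delta)w+\delta,$$
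the three constraints
$$p_{i+1}\le\max\{p_i,\bar p_i\}-\delta d_i+\delta,\qquad \bar p_{i+1}\le p_i+\delta d_i+\delta,\qquad \bar p_{i+1}\le\bar p_i+\delta d_i+\delta$$
for each $i<N$, and the constraint
$$w\le\max\{z,z',z''\}-(2N+1)\delta$$
for each clause with literal variables $z,z',z''$.

Let $G\ge5$ be the number of constraints. Repeating terms if necessary, write each constraint $C$ as
$$z_{C,0}\le\max_{i=1,2,3}\varphi^\delta_{C,i}(z_{C,i}),$$
and let $\varphi^\delta_{C,0}$ be the identity. Each of these maps is affine with slope in $[1-\delta,1+\delta]$, and moves its argument $y$ by at most $\delta(|y|+R)$.

**Lemma 2.** *(a) If $\psi$ is unsatisfiable, every real assignment violates some constraint of $\Sigma_\delta$ by at least $\delta$.*

*(b) If $\psi$ is satisfiable, there is a number $w^*$ with $|w^*|\le R/2$ and the following property. For every $\delta$, every value $w\in[w^*-1,w^*+1]$ extends to an assignment that satisfies all constraints with slack at least $\delta$. In this assignment, all variables and all terms $\varphi^\delta_{C,i}(z_{C,i})$ are within $R\delta$ of $w$.*

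The proof is a direct calculation, given in Appendix A. The freedom to vary $w$ in part (b) will let us attach a smaller copy of the system to every term of a larger copy.

### 3.2 Proof of Theorem 1

**Types and actions.** A type is a sequence $\theta=(C_1,\dots,C_r,\beta)$ of $r$ constraints and one bit, so $K=2G^r$.

A *node* of depth $\ell\le r$ is a sequence $((C_1,i_1),\dots,(C_\ell,i_\ell))$ with indices in $\{0,1,2,3\}$, of which only the last may be $0$. It is a *stop* if $i_\ell=0$ and is *open* otherwise. The empty node $\emptyset$ is open. A *leaf* is an open node of depth $r$. We write $\nu(C,i)$ for the extension of $\nu$ by $(C,i)$.

The actions of $\theta$ are the stops and leaves whose constraints form a prefix of $(C_1,\dots,C_r)$. Each action is labelled by its index sequence. Thus all types have the same $(3^{r+1}-1)/2$ labels.

**Scales.** A *site* is a pair $(\nu,z)$ of an open node of depth less than $r$ and a real variable of the system. Give all sites, all stops and all (leaf, type) pairs distinct numbers $\#(\cdot)\in\{1,\dots,B\}$, where $B=K^{O(1)}$. Put
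$$\Delta_1=\frac1{100RB},\qquad\delta_\ell=\Delta_\ell^3,\qquad\Delta_{\ell+1}=\Delta_\ell^4 .$$

Each node receives a position $t$ and an increasing affine map $\Phi$. Start with $t_\emptyset=0$ and $\Phi_\emptyset=\mathrm{id}$. For an open node $\nu$ of depth $\ell-1<r$ and its child $\mu=\nu(C,i)$, set
$$t_{\nu,z}=t_\nu+\Delta_\ell\,\#(\nu,z),\qquad t_\mu=t_{\nu,z_{C,i}},\qquad\Phi_\mu=\varphi^{\delta_\ell}_{C,i}\circ\Phi_\nu .$$

**Utilities.** Let $\mathcal X$ be the triangle $\{x_1\ge0,\ x_2\ge-2R,\ x_1+x_2\le2R\}$. The action of $\theta$ at node $\mu$ has utility
$$\Phi_\mu(tx_1+x_2-t^2),\qquad t=\begin{cases}t_\mu+\Delta_{r+1}\,\#(\mu)&\text{if $\mu$ is a stop,}\\ t_\mu+\Delta_{r+1}\,\#(\mu,\theta)&\text{if $\mu$ is a leaf.}\end{cases}$$
All numbers have $O(4^r\log(RB))$ bits. Since $4^r\le K$, the instance is constructed in time $K^{O(1)}$.

Every position above has the form $\sum_\ell e_\ell\Delta_\ell\in[0,1]$, with digits $e_\ell\in\{0,\dots,B\}$. Moreover,
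$$B\sum_{l>\ell}\Delta_l\le2B\Delta_{\ell+1}\le\Delta_\ell/2 .$$
So two positions whose digits first differ in place $\ell$ are at least $\Delta_\ell/2$ apart. Gradients are positive multiples of $(t,1)$. They are therefore parallel only when two types share a stop, and in that case the two utility functions coincide. This gives Assumption 1 and, for $r=1$, the claim about pairs.

**Approximating the scores.** Fix a menu $M$ and let
$$g(t)=\max_{\boldsymbol x\in M}(tx_1+x_2)-t^2,\qquad Y_\mu=\Phi_\mu(g(t_\mu)).$$
On $[0,1]$, the function $g$ is $4R$-Lipschitz and $|g|\le3R$. Every $\Phi_\mu$ has slope in $[1/2,2]$. A map of depth $l$ moves an argument in $[-4R,4R]$ by at most $5R\delta_l$, so compositions applied to a value of $g$ never leave this interval.

Suppose $\mu$ has depth $\ell\ge1$, and consider an action whose node equals or extends $\mu$. Accounting for the deeper maps and the change of position, its score $W$ satisfies
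$$|W-Y_\mu|\le10R\delta_{\ell+1}+2\cdot4R\cdot2B\Delta_{\ell+1}\le26RB\Delta_\ell\delta_\ell<\delta_\ell/2.\tag{1}$$

**If $\psi$ is unsatisfiable, then $\mathrm{OPT}>r$.** Suppose that before round $\ell\le r$, all types with some prefix $(C_1,\dots,C_{\ell-1})$ are still consistent. Let $O$ be the set of open nodes of depth $\ell-1$ with these constraints. Given the posted menu, assign each variable $z$ the value
$$\max_{\nu\in O}\Phi_\nu(g(t_{\nu,z})).$$
By Lemma 2(a), some constraint $C_\ell$ of $\Sigma_{\delta_\ell}$ is violated by at least $\delta_\ell$. Increasing maps commute with maxima, so
$$\max_{\nu\in O}Y_{\nu(C_\ell,0)}\ \ge\ \max_{\nu\in O,\ i\ge1}Y_{\nu(C_\ell,i)}+\delta_\ell .$$

Consider a type with prefix $(C_1,\dots,C_\ell)$. Each of his actions is either a stop of depth at most $\ell$, or equals or extends some $\nu(C_\ell,i)$ with $\nu\in O$ and $i\ge1$. By (1), no action of the second kind is optimal. Actions of the first kind have the same utilities for all these types.

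Hence all these types have the same set of optimal responses, and the lexicographically first one leaves them all consistent. After $r$ rounds, both values of $\beta$ remain possible.

**If $\psi$ is satisfiable, then $\mathrm{OPT}=1$.** We choose target values $\gamma$ for $g$ recursively, writing $w_\nu=\Phi_\nu(\gamma_\nu)$. Let $\gamma_\emptyset=w^*$. At an open node $\nu$ of depth $\ell-1<r$, apply Lemma 2(b) with $w=w_\nu$ and $\delta=\delta_\ell$ to obtain an assignment $\zeta_\nu$. Put
$$\gamma_{\nu,z}=\Phi_\nu^{-1}(\zeta_\nu(z)),\qquad\gamma_{\nu(C,i)}=\gamma_{\nu,z_{C,i}} .$$
Then $w_{\nu(C,i)}=\varphi^{\delta_\ell}_{C,i}(\zeta_\nu(z_{C,i}))$ is within $R\delta_\ell$ of $w_\nu$. Every $w_\nu$ is therefore within $2R\delta_1\le1$ of $w^*$, and the recursion is well defined. We also have $|\gamma_{\nu,z}-\gamma_\nu|\le2R\delta_\ell$.

Let $M$ contain the point $(2t,\gamma-t^2)$ for each site, where $t$ is its position and $\gamma$ its target. These points lie in $\mathcal X$ because $|\gamma|\le R/2+1$. For this menu,
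$$g(t)=\max_{(t',\gamma')}\big(\gamma'-(t-t')^2\big),$$
with the maximum taken over sites.

Take two distinct sites whose digits first differ in place $\ell$. Both targets are within $4R\delta_\ell$ of one number: $w^*$ if $\ell=1$, and otherwise the target of the site named by their common digit in place $\ell-1$. Hence
$$|\gamma-\gamma'|\le8R\delta_\ell\le\Delta_\ell^2/4\le(t-t')^2 .$$
It follows that $g$ meets the target of every site, so $Y_\mu=w_\mu$ for every nonempty node $\mu$.

By the slack in Lemma 2(b), each stop $\nu(C,0)$ of depth $\ell$ has a sibling with $Y_{\nu(C,i)}\ge Y_{\nu(C,0)}+\delta_\ell$. Any type with this stop has a leaf that equals or extends the sibling. By (1), that leaf has a strictly higher score than the stop. So all optimal actions are leaves. Leaves of different types have different directions, so $M$ has load one, and Lemma 1(b) gives $\mathrm{OPT}=1$. This proves part (a).

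**Growing $r$.** Take $r=\lfloor G^{1/4}\rfloor$. Since $N\le G=O(N^3)$, we have $K=2^{o(N)}$. For large $N$,
$$\frac{\ln K}{\ln\ln K}\le\frac{(r+1)\ln G}{\ln r}\le6r .$$
Suppose a learner as in part (b) exists. Simulate it for $r$ rounds against each type, breaking ties lexicographically and enforcing its time bound. If $\psi$ is satisfiable, every run learns the type. If not, the adversary above shows that some run fails. This decides 3-SAT in time $K^{O(1)}=2^{o(N)}$, contradicting ETH. ∎

## 4 How Close to the Fewest Rounds Can She Get?

We now show that a logarithmic loss always suffices.

**Theorem 2.** *Under Assumption 1, whenever $\mathrm{OPT}<\infty$, Algorithm 1 learns the type within*
$$\lceil\max\{\mathrm{OPT},3\}\cdot\ln K\rceil$$
*rounds. It is an efficient learner, and each of its menus has at most $K$ points.*

In particular, $\lceil3\ln K\rceil$ rounds suffice when $\mathrm{OPT}=1$. Thus Theorem 1(b) is tight up to a factor $O(\log\log K)$.

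### 4.1 Anchored Menus

Theorem 1 makes it hard to minimize the load exactly. The key observation is that the problem becomes one-dimensional once the permitted load is two thirds of the remaining types. It is then enough to compare every feature with a single reference feature, which plays the role of a Condorcet winner.

Fix a set $S$ of $k\ge2$ types and an integer $q\ge\lfloor2k/3\rfloor$. In this subsection, all holders, classes and loads are taken within $S$. For features $b\ne a$, let $D_M(b,a)$ be the set of holders of $b$, excluding those who also hold $a$ and give it a strictly higher score than $b$.

**Definition 2.** A feature $a$ *anchors* $M$ if $|\Gamma_M(a)|\le q$ and $|D_M(b,a)|\le q$ for every $b\ne a$.

An anchored menu has load at most $q$, because $\Gamma_M(b)\subseteq D_M(b,a)$. The next two lemmas show that anchored menus suffice and can be found.

**Lemma 3.** *If some menu has load at most $q$, then either $\{\hat{\boldsymbol x}\}$ has load at most $q$ or some menu has an anchor.*

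*Proof.* Let $M$ have load at most $q$, and suppose $\{\hat{\boldsymbol x}\}$ does not. Consider the full-dimensional convex set
$$P=\{(t,\boldsymbol y):0\le t\le1,\ \boldsymbol y\in t\mathcal X\}\subset\mathbb R^{m+1}.$$
Associate with $(t,\boldsymbol y)$ the menu $(1-t)M+\boldsymbol y\subseteq\mathcal X$. Its scores are
$$(1-t)W_j^\theta(M)+\langle\boldsymbol v_j^\theta,\boldsymbol y\rangle+tc_j^\theta .$$
These are affine in $(t,\boldsymbol y)$ and equal $V^\theta(\boldsymbol y,j)$ at $t=1$. So each type's score functions are distinct, and each essential action is uniquely best somewhere in $P$.

Three essential actions of one type cannot tie on a whole hyperplane. If they did, their differences would be proportional. One of them would then be a convex combination of the other two, and so would never be uniquely best. Such triple ties therefore lie in finitely many affine subspaces of codimension at least two.

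Choose a segment in $P$ from a point near $(1,\hat{\boldsymbol x})$ to a point near $(0,\boldsymbol 0)$. Take the endpoints generic, so that they have no ties and the segment avoids these subspaces. Ties then occur at only finitely many points of the segment.

At the start, the classes are those of $\{\hat{\boldsymbol x}\}$. At the end, they are contained in those of $M$, by continuity. So there is a tie point with the following property: just before it, the class $\Gamma^-$ of some feature $a$ has at least $q+1$ members, and just after it, the menu $M^+$ has load at most $q$.

If $a$ anchors $M^+$, we are done. Otherwise $|D_{M^+}(b,a)|\ge q+1$ for some $b\neq a$, and
$$|\Gamma^-\cap D_{M^+}(b,a)|\ge2q+2-k\ge k-q .$$
Each type in this intersection holds both features. He ranks $a$ first before the tie point and ranks $b$ above $a$ after it. At the tie point, both are therefore best, and no third essential action is. Hence $b$ is his unique best feature in $M^+$.

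These types, of which there are at least $k-q$, lie outside $D_{M^+}(b',b)$ for every $b'\ne b$. Since also $|\Gamma_{M^+}(b)|\le q$, the feature $b$ anchors $M^+$. ∎

**Lemma 4.** *Given a feature $a$, one can decide in polynomial time whether it anchors some menu and, if so, find such a menu that is finite and rational.*

*Proof.* We search over the single number $s=h_M(a)$. Let $\sigma^\theta(s)$ be the resulting score of $a$ for a holder $\theta$.

A holder $\theta$ of $b\neq a$ lies in $D_M(b,a)$ exactly when $h_M(b)\ge\tau_b^\theta(s)$. Here $\tau_b^\theta$ is a known affine function if $\theta$ holds $a$, and is $-\infty$ otherwise. Let $T_b(s)$ be the $(q+1)$st smallest of these thresholds, or $+\infty$ if $b$ has at most $q$ holders. Then
$$|D_M(b,a)|\le q\iff h_M(b)<T_b(s).$$
Define
$$Q=\{(\boldsymbol x,s):\ \boldsymbol x\in\mathcal X,\ \ \langle\boldsymbol u_a,\boldsymbol x\rangle\le s,\ \ \langle\boldsymbol u_b,\boldsymbol x\rangle<T_b(s)\text{ for all }b\ne a\}.$$
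Call $s$ *attainable* if some $(\boldsymbol x,s)\in Q$ has $\langle\boldsymbol u_a,\boldsymbol x\rangle=s$. Say that a holder $\theta$ of $a$ *escapes at $s$* if $V^\theta(\boldsymbol x,j)>\sigma^\theta(s)$ for some $(\boldsymbol x,s)\in Q$ and some action $j$.

We claim that $a$ anchors some menu if and only if, at some attainable $s$, at most $q$ holders of $a$ fail to escape.

- If $a$ anchors $M$ and $s=h_M(a)$, then $M\times\{s\}\subseteq Q$. So $s$ is attainable, and every holder outside $\Gamma_M(a)$ escapes.
- Conversely, let $M$ contain one witness of attainability and one witness for each escaping holder. Then $h_M(a)=s$, and $h_M(b)<T_b(s)$ for all $b\ne a$. No escaping holder lies in $\Gamma_M(a)$, so $a$ anchors $M$.

It remains to find $s$. Cut the range of $\langle\boldsymbol u_a,\cdot\rangle$ on $\mathcal X$ at all crossings of distinct threshold functions. This gives polynomially many intervals, on each of which every $T_b$ is affine or infinite.

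On one such interval, attainability is the feasibility of a system of weak and strict inequalities that are jointly linear in $(\boldsymbol x,s)$. So is the escape of a given type through a given action. Each condition therefore holds on a subinterval. Linear programming decides whether this subinterval is empty and computes its endpoints.

All conditions are constant between consecutive cuts and endpoints. It thus suffices to test these points and the midpoints between them, again by linear programming. ∎

> **Algorithm 1: Learning-Via-Anchors**
>
> **Input:** $\mathcal X$ and $\Theta$. **Output:** the agent's type.
>
> 1. Set $S=\Theta$. While $|S|>1$, repeat steps 2–4.
> 2. For $q=\lfloor2|S|/3\rfloor,\dots,|S|-1$, test whether $\{\hat{\boldsymbol x}\}$ has load at most $q$, and apply Lemma 4 to every feature. Let $M$ be the first menu found. If there is none, report that $\mathrm{OPT}=\infty$.
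> 3. Post the menu $M'$ given by Lemma 1(b).
> 4. Remove from $S$ the types inconsistent with the response.
> 5. Return the remaining type.

*Proof of Theorem 2.* Efficiency and menu size follow from Lemmas 1 and 4. Consider a round with $|S|=k$, and let $q^*$ be the least load of any menu on $S$. We first show that
$$\mathrm{OPT}\cdot(k-q^*)\ge k-1.\tag{2}$$
By Lemma 1(a), every menu has a response that excludes at most $k-q^*$ members of $S$. Answer an optimal policy with such responses. If (2) failed, two types would survive all of its rounds, a contradiction.

In particular $q^*<k$. By Lemmas 3 and 4, step 2 finds a menu of load at most $\max\{q^*,\lfloor2k/3\rfloor\}$. By Lemma 1(b), the number $k'$ of surviving types is at most this load. With $\rho=\max\{\mathrm{OPT},3\}$, inequality (2) gives
$$k'-1\le\max\Big\{1-\frac1{\mathrm{OPT}},\ \frac23\Big\}(k-1)=\Big(1-\frac1\rho\Big)(k-1).$$
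After $\lceil\rho\ln K\rceil$ rounds, we have $|S|-1\le(K-1)/K<1$. ∎

### 4.2 A Matching Lower Bound

**Theorem 3.** *Let $\varepsilon>0$. Unless P = NP, no efficient learner finishes within $(1-\varepsilon)\max\{\mathrm{OPT},3\}\ln K$ rounds on all instances with sufficiently large $K$. This holds even for Stackelberg games with two leader actions.*

*Proof.* For every $\varepsilon'>0$, it is NP-hard to approximate set cover on a universe $E$ within $(1-\varepsilon')\ln|E|$ (Dinur and Steurer 2014). Let $E_1,\dots,E_N$ cover $E=\{1,\dots,K-1\}$. Take $\mathcal X=[0,N+1]$ and $\Theta=E\cup\{\bot\}$.

All types share the actions with utilities
$$f_i(x)=(i+1)x-\tfrac{i(i+1)}2,\qquad i=0,\dots,N,$$
so that $f_i-f_{i-1}=x-i$. For each $i$ and each $e\in E_i$, add an action $(e,i)$. Its utility is $\frac12(f_{i-1}+f_i)+\frac18$ for type $e$, and $\frac12(f_{i-1}+f_i)-e$ for every other type.

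Since $\max\{f_{i-1},f_i\}=\frac12(f_{i-1}+f_i)+\frac12|x-i|$, action $(e,i)$ can be optimal only for type $e$, and only when $|x-i|\le\frac14$. At $x=i$ it is his unique best response. So posting the indices of a cover, one per round, learns the type.

Conversely, all utilities are strictly increasing, so every type selects the largest point $x$ of any menu. Type $e$ has the same optimal responses as $\bot$ unless $e\in E_i$ and $|x-i|\le\frac14$ for some $i$. A run that learns $\bot$ in $T$ rounds therefore yields a cover with at most $T$ sets.

Thus $\mathrm{OPT}$ equals the minimum cover size. Covers of size at most two can be found exhaustively. In all other cases, for large $|E|$, the supposed learner produces a cover within a factor $(1-\varepsilon/2)\ln|E|$ of the minimum. ∎

**Remark.** When the sets $E_i$ are singletons, this instance needs $K-1$ rounds unconditionally, although no type has a dominant action. The same holds under any tie-breaking rule common to all types. Han, Albert and Xu (2024, Theorem 2) give a bound of $\log K$ for one-dimensional instances without dominant actions. Their proof lets the principal prescribe different tie-breaking rules to different types. The example shows that the bound fails without this permission.

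## 5 Are Small Menus Enough?

Lemma 4 gives each escaping type his own point in the menu. With a small menu, many types must share a point, and grouping them well is a colouring problem.

**Theorem 4.** *Fix $\kappa\ge1$ and $\varepsilon>0$. Unless P = NP, no efficient learner with menus of size at most $\kappa$ finishes within $K^{1-\varepsilon}\,\mathrm{OPT}_\kappa$ rounds on all Stackelberg games with sufficiently large $K$. This holds even on instances with $\mathrm{OPT}=1$.*

*Proof.* For every $\varepsilon'>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $N$-vertex graph within $N^{1-\varepsilon'}$ (Zuckerman 2007). Given a graph on $[N]$, take $\Theta=[N]\cup\{\bot\}$ and the simplex $\mathcal X=\{\boldsymbol x\ge\boldsymbol 0:\sum_vx_v\le N\}$. There are three kinds of action:

- an outside option with utility $0$;
- for each edge $vw$, an action with utility $x_v+x_w-1$;
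- for each vertex $v$, an action with utility $x_v-\frac23$ for type $v$, and $x_v-N-1$ for every other type.

Let $I(\boldsymbol x)$ be the set of types $v$ for whom action $v$ is a best response to $\boldsymbol x$. If $v\in I(\boldsymbol x)$, then $x_v\ge\frac23$, and $x_w\le\frac13$ for every neighbour $w$. So $I(\boldsymbol x)$ is an independent set.

A type outside $\bigcup_{\boldsymbol x\in M}I(\boldsymbol x)$ has the same optimal responses to $M$ as $\bot$. A run that learns $\bot$ in $T$ rounds therefore yields a colouring with at most $\kappa T$ colours.

Conversely, at the indicator vector of an independent set, each member $v$ strictly prefers action $v$, which no other type ever plays. Posting the colour classes in turn gives $\mathrm{OPT}_\kappa\le\chi$. Posting all unit vectors in one menu gives $\mathrm{OPT}=1$.

For large $N$, the supposed learner would produce a colouring with at most $\kappa(N+1)^{1-\varepsilon}\chi\le N^{1-\varepsilon/2}\chi$ colours. ∎

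Table 1 collects our bounds.

| Setting | Achievable | Not achievable |
|---|---|---|
| Arbitrary menus, $\mathrm{OPT}=1$ | $\lceil3\ln K\rceil$ (Theorem 2) | $\ln K/(6\ln\ln K)$, under ETH (Theorem 1) |
| Arbitrary menus | $\lceil\max\{\mathrm{OPT},3\}\ln K\rceil$ (Theorem 2) | $(1-\varepsilon)\max\{\mathrm{OPT},3\}\ln K$, unless P = NP (Theorem 3) |
| Menus of constant size $\kappa$ | not studied here | $K^{1-\varepsilon}\,\mathrm{OPT}_\kappa$, unless P = NP (Theorem 4) |

*Table 1: Rounds used by efficient learners in Stackelberg games satisfying Assumption 1.*

## 6 Conclusion

Beyond the non-parallel condition, an efficient principal cannot in general match the fewest possible rounds, unless P = NP. This is so even when a single round would suffice. Under Assumption 1, unrestricted menus let her come within a logarithmic factor on every instance, and this factor is optimal.

Two questions remain. First, a factor of $\log\log K$ separates our bounds when $\mathrm{OPT}=1$. Second, Theorem 1 uses high-precision payoffs and gradients of different lengths. It would be interesting to know whether single-round learnability is easier in contract design, where every gradient is a probability vector.

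## A Omitted Proofs of Sections 2 and 3

**Proof of Lemma 1.** For (a), let $a=(j,\boldsymbol u_a)$ and let $\boldsymbol x$ maximize $\langle\boldsymbol u_a,\cdot\rangle$ on $M$. Then $(\boldsymbol x,j)$ is optimal for every type in $\Gamma_M(a)$.

For (b), we first construct $\hat{\boldsymbol x}$. By Assumption 1, all indifferences lie on at most $Kn^2$ hyperplanes. A hyperplane meets a moment curve in at most $m$ points. So $\hat{\boldsymbol x}$ can be found among $mKn^2+1$ points on a small translated moment curve in the interior of $\mathcal X$.

Let $U$ be the open polyhedron of interior points at which every type ranks his actions as he does at $\hat{\boldsymbol x}$. For each nonzero gradient direction $\boldsymbol u$ in the instance, choose $\boldsymbol z_{\boldsymbol u}\in U$ so that
$$\langle\boldsymbol u,\boldsymbol z_{\boldsymbol u}\rangle>\langle\boldsymbol u,\boldsymbol z_{\boldsymbol u'}\rangle\qquad\text{for all }\boldsymbol u'\ne\boldsymbol u .$$
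The maximizers of these directions on a small Euclidean ball around $\hat{\boldsymbol x}$ satisfy this strict linear system. Linear programming therefore finds a rational solution. Let $Z$ be the set of chosen points, or $\{\hat{\boldsymbol x}\}$ if there are none. Since $Z\subset U$, each type's scores on $Z$ are distinct.

The menu $M''=(1-\eta)M+\eta Z$ has scores $(1-\eta)W_j^\theta(M)+\eta W_j^\theta(Z)$. Choose $\eta\in(0,1)$ small enough to preserve every strict inequality between a type's scores on $M$. For finite rational $M$, polynomially many bits suffice. Each type now has a unique best action in $M''$. This action is also best in $M$. It is essential, because it is his unique best response at the point he selects.

Suppose two types are consistent with a response $(\boldsymbol x,j)$ to $M''$. If $j$ has zero gradient, both lie in $\Gamma_M((j,\boldsymbol 0))$. Otherwise write $\boldsymbol x=(1-\eta)\boldsymbol y+\eta\boldsymbol z$ with $\boldsymbol y\in M$ and $\boldsymbol z\in Z$. Then $\boldsymbol z$ maximizes both types' gradients for $j$ over $Z$. By the choice of $Z$, their directions agree, so they lie in the same class.

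Finally, obtain $M'$ by keeping one favourite point of $M''$ for each type. Each type's optimal utility is unchanged, so this creates no new optimal responses. ∎

**Proof of Lemma 2.** For (a), suppose an assignment violates every constraint by less than $\delta$. The first two constraints give $p_1+\bar p_1<2w+4\delta$. The next three give
$$p_{i+1}+\bar p_{i+1}<\max\{p_i,\bar p_i\}+\min\{p_i,\bar p_i\}+4\delta=p_i+\bar p_i+4\delta .$$
Hence $p_i+\bar p_i<2w+4N\delta$ for all $i$, and at most one of $p_i,\bar p_i$ exceeds $w+2N\delta$. Each clause constraint forces one of its literal variables to exceed $w+2N\delta$. Making these literals true satisfies $\psi$, a contradiction.

For (b), encode a satisfying assignment by signs $s_i\in\{\pm1\}$, with $+1$ for true. Define $y_N^*=s_NA$ and $y_i^*=s_i(y_{i+1}^*+d_i)$ for $i<N$. Downward induction gives
$$A\le s_iy_i^*\le2d_i-A,$$
because the bound for $i+1$ says that $|y_{i+1}^*|\le d_i-A$. In particular, $y_{i+1}^*=|y_i^*|-d_i$. Put $w^*=y_1^*$, so that $|w^*|\le 2d_1=R/2$.

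Given $w$ with $|w-w^*|\le1$, let $y_1=w$ and $y_{i+1}=|y_i|-d_i$. Then $|y_i-y_i^*|\le1$ for all $i$. Set
$$p_i=w+\delta y_i,\qquad\bar p_i=w-\delta y_i .$$
We have $p_1=(1+\delta)w$ and $\bar p_1=(1-\delta)w$, and
$$p_{i+1}=\max\{p_i,\bar p_i\}-\delta d_i,\qquad \bar p_{i+1}=\min\{p_i,\bar p_i\}+\delta d_i .$$
So all constraints other than the clause constraints have slack at least $\delta$. The variable of a true literal is at least $w+(A-1)\delta=w+(2N+2)\delta$, so the clause constraints have slack at least $\delta$ as well.

Finally, $|y_i|\le R/2$, so every variable is within $R\delta/2$ of $w$. Every term differs from the value of some variable by at most $\delta\max\{d_1+1,\,2N+1\}\le R\delta/2$. Hence every term is within $R\delta$ of $w$. ∎
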